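# Reward-Free Reinforcement Learning Reduces to Reinforcement Learning with a Known Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning (RL), an agent explores first and is told its objective afterwards. Existing guarantees rest on structure such as few states, linear transitions or low Bellman-eluder dimension. We show that learnability with a known reward is already enough. Consider any class of episodic environments in which every known trajectory reward can be optimized with polynomially many episodes. We prove that any $m$ policy-reward pairs can then be evaluated simultaneously, with a number of episodes that is a polynomial times $\log^2 m$. Hence reward-free RL is sample-efficient for exponentially large reward and policy classes. The bound does not depend on the number of states or on the size of the environment class. If only Markov rewards $r_h(s,a,s')$ can be optimized, we obtain the same conclusion for finite model classes, at a cost linear in the known-reward complexity and logarithmic in the number of models. This bound is nearly tight at constant horizon. Two exponential lower bounds show that neither theorem survives a restriction to the next smaller standard family of rewards.

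## 1 Introduction

An agent that knows its reward can ignore most of its environment. An agent that will learn its reward only after exploring must prepare for many objectives at once. Jin et al. [2020] formalized the second problem as reward-free RL and solved it for tabular Markov decision processes (MDPs).

Wang et al. [2020] took the problem to function approximation and found two opposite behaviors. In linear MDPs, polynomially many episodes suffice. In deterministic systems with a linear optimal $Q$-function, standard RL is easy but reward-free RL needs exponentially many episodes. They proposed general function classes as the next step.

Positive results have since been obtained for many further classes. Each proof returns to the structure that makes standard RL tractable in the class, and shows that this structure also supports reward-free exploration. Without such structure, the obvious method runs a learner once per reward, at a cost linear in the number of rewards. This leaves the underlying question open:

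<p align="center"><i>If a class of environments can be learned for every known reward, can it be explored without knowing the reward?</i></p>

We show that it can, and we determine which families of rewards the premise must cover.

**Our Contributions.** Let $\mathcal P$ be any class of environments with horizon $H$ and $A$ actions. The environments need not be Markov.

Our main result (Theorem 3.1) is a black-box reduction. Suppose every known trajectory reward can be optimized over $\mathcal P$ with $\mathrm{poly}(D/\varepsilon)$ episodes, for some parameter $D$. Then reward-free RL for any reward class $\mathcal R$ and policy class $\Pi$ takes
$$\mathrm{poly}(D,H,\log A,1/\varepsilon)\cdot\log^2(|\mathcal R||\Pi|/\delta)$$
episodes. If we start from a learner that selects the best policy in a list, the reduction is linear in that learner's sample complexity (Theorem 3.2).

Our second result (Theorem 4.1) assumes a learner for Markov rewards $r_h(s,a,s')$ only. If that learner needs $n\ge H^2/\varepsilon^2$ episodes at accuracy $\Theta(\varepsilon/H)$, then $O(nH^4\varepsilon^{-2}\log A\log(|\mathcal P|/\delta))$ episodes suffice to estimate the trajectory distribution of every policy.

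Together with our lower bounds, these results settle each case of the following table. An entry says whether polynomial known-reward learnability implies polynomial reward-free learnability.

| Rewards the learner handles | Cost may involve $\log\lvert\mathcal P\rvert$ | Cost may involve $\log(\lvert\mathcal R\rvert\lvert\Pi\rvert)$ but not $\log\lvert\mathcal P\rvert$ |
|---|---|---|
| $r_h(s,a)$ | No (Theorem 5.1a) | No (Theorem 5.1a) |
| $r_h(s,a,s')$ | **Yes** (Theorem 4.1) | No (Theorem 5.1b) |
| $r(\text{trajectory})$ | **Yes** (Theorem 4.1) | **Yes** (Theorem 3.1) |

We draw three conclusions.

- **Learnability implies uniform convergence in RL.** Selecting the best of $m$ policies and evaluating $m$ policies have the same worst-case cost in every class, up to a factor $\mathrm{poly}(H,\log A,\log m,1/\varepsilon)$ and a constant change of accuracy.
- **A modest saving over brute force implies an exponential one.** Suppose that for one sufficiently large $K$, the best of any $K$ policies can be selected with a small constant times $K/(H\log A)$ episodes. Then, for every $m$, any $m$ policies can be evaluated with $O(K\varepsilon^{-3}\log^3m)$ episodes.
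- **Rewarding transitions differs from rewarding states.** The conventions $r_h(s,a)$ and $r_h(s,a,s')$ are often treated as interchangeable. For a small model class, learnability under the second makes the model learnable. Under the first it does not.

All results concern sample complexity. We make no claim of computational efficiency, and we do not improve the rates known for particular classes.

### 1.1 Related Work

In tabular MDPs, reward-free RL costs a factor of about the number of states more than standard RL [Jin et al., 2020]. In linear MDPs the two problems have the same dependence on the dimension [Wagenmaker et al., 2022]. The separation of Wang et al. [2020] is consistent with our theorems. Their linear $Q^*$ assumption ties the reward to the dynamics, and their class of dynamics is hard for other known rewards.

Two papers are closest to this one. J. Chen et al. [2022] give a reward-free algorithm with logarithmic dependence on the reward class, assuming Bellman completeness and low Bellman-eluder dimension. F. Chen et al. [2022] extend the decision-estimation coefficient of Foster et al. [2021] to several learning goals. They bound the coefficient for standard RL by the one for reward-free RL, and that by the one for model estimation. Their sample bounds pay for the log-size of the model class. Theorem 4.1 reverses this chain at the level of sample complexity, and Theorems 3.1 and 3.2 need no bound on the model class. We know of no earlier reduction in this direction for arbitrary classes.

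Importance sampling evaluates $m$ policies in any environment with $O(A^H\varepsilon^{-2}\log m)$ episodes; the idea goes back to Kearns et al. [1999]. Dann et al. [2023] and Y. Chen et al. [2025] give sharper bounds for tabular MDPs. Jia et al. [2023] fix the policy class and allow all environments. Our division of trajectories into shared and private parts resembles their sunflower condition.

We borrow several techniques. Hiding one instance among many is the direct-sum and round-elimination idea of communication complexity [Miltersen et al., 1998; Bar-Yossef et al., 2004]. We combine it with rejection sampling [Harsha et al., 2010], decoupling by mutual information [Russo and Zou, 2016], and regression by thresholds [Langford and Zadrozny, 2005].

The exploration reward in Section 4 is a variant of the disagreement reward of Shyam et al. [2019]. Henaff [2019] analyzed such exploration under a rank condition. Weighting pairs of hypotheses comes from Dasgupta [2005] and Golovin et al. [2010], and Theorem 4.1 is similar in form to the membership-query bound of Hegedűs [1995].

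## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\mathrm{TV}$ for total variation distance. Logarithms are natural, and $\varepsilon,\delta\in(0,1/2]$.

### 2.1 Episodic Reinforcement Learning

The state space is finite, and no bound depends on its size. There are $A\ge2$ actions and a fixed initial state $s_1$. An episode produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. A *history* at level $h\in[H]$ is a prefix $x=(s_1,a_1,\dots,s_h)$.

An *environment* $P$ gives a distribution over next states for every history and action. It is an MDP if this distribution depends only on $z=(h,s_h,a_h)$, in which case we denote it by $P(z)$.

A *policy* $\pi$ maps histories to actions. For a prefix $w$ of a trajectory, we write $w\sim\pi$ if all actions in $w$ are those that $\pi$ chooses. Let $p(w)$ be the product of the transition probabilities along $w$. Under $\pi$, the prefix $w$ occurs with probability $p(w)\mathbf 1\{w\sim\pi\}$. We denote the law of the trajectory by $P^\pi$.

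A *reward* is a function $r$ from trajectories to $[0,1]$, and $V(\pi,r)=\mathbb E^\pi[r(\tau)]$. A *transition reward* has the form $H^{-1}\sum_h r_h(s_h,a_h,s_{h+1})$ with $r_h\in[0,1]$. It is a *state-action reward* if no $r_h$ depends on $s_{h+1}$.

### 2.2 RL with a Known Reward

Fix a class $\mathcal P$ of environments. Algorithms know $\mathcal P$, may randomize, and must succeed in every $P\in\mathcal P$.

- $N_{\rm opt}(\varepsilon)$ is the least $n$ such that, for every reward $r$, some $n$-episode algorithm returns $\hat\pi$ with $\mathbb E\,V(\hat\pi,r)\ge\max_\pi V(\pi,r)-\varepsilon$.
- $N^{\rm tr}_{\rm opt}$ and $N^{\rm sa}_{\rm opt}$ are defined in the same way for transition rewards and state-action rewards.
- $N_{\rm sel}(m,\varepsilon)$ is defined like $N_{\rm opt}$, except that the algorithm also receives an arbitrary list of $m$ policies, with repetitions allowed. It must return a member of the list and competes only with the list.

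The *transcript* $T$ of an algorithm is its sequence of trajectories. Algorithms are defined on all transcripts, so they can also be run outside $\mathcal P$. Extending $p$ multiplicatively to transcripts, we have
$$\Pr[T=t,\ \text{output}=o]=p(t)\,\alpha(t,o).\tag{1}$$
Here the *action weight* $\alpha(t,o)$ is the probability that the algorithm, when shown the states in $t$, takes the actions in $t$ and outputs $o$. It does not depend on the environment.

Let $\mathrm{dep}(U;T)$ be the total variation distance between the law of $(U,T)$ and the product of its marginals. All our upper bounds use the following fact.

**Lemma 2.1.** Run an $n$-episode algorithm in a fixed environment on independent random inputs $U_1,\dots,U_K$. Then
$$\sum_{j}\mathrm{dep}(U_j;T)^2\le \tfrac12\,nH\log A .$$

*Proof.* Uniformly random actions give the transcript law $p(t)A^{-nH}$. By (1), the law of $T$ given the inputs is at most $A^{nH}$ times this law. So the mutual information $I(U_1,\dots,U_K;T)$ is at most $nH\log A$. By independence, it is at least $\sum_jI(U_j;T)$. Now apply Pinsker's inequality. ∎

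### 2.3 Reward-Free RL

The agent knows a finite reward class $\mathcal R$ and a finite policy class $\Pi$. For example, $\Pi$ may consist of the greedy policies of a value function class.

**Exploration Phase.** The agent plays episodes without knowing which reward will be requested.

**Planning Phase.** Given $r\in\mathcal R$, the agent returns a policy $\hat\pi_r$ without further interaction. With probability at least $1-\delta$, we require $V(\hat\pi_r,r)\ge\max_{\pi\in\Pi}V(\pi,r)-\varepsilon$ for all $r\in\mathcal R$ simultaneously.

We solve a stronger problem. Let $N_{\rm eval}(m,\varepsilon,\delta)$ be the least $n$ such that, for any pairs $(\pi_q,r_q)_{q\in[m]}$, some $n$-episode algorithm estimates all values $V(\pi_q,r_q)$ within $\varepsilon$ with probability at least $1-\delta$. Reward-free RL needs at most $N_{\rm eval}(|\mathcal R||\Pi|,\varepsilon/2,\delta)$ episodes. Also, $N_{\rm sel}(m,3\varepsilon)\le N_{\rm eval}(m,\varepsilon,\varepsilon)$.

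## 3 Reward-Free RL for Arbitrary Classes

We pack $K$ statements about the environment into one reward, so that a false statement creates a profitable policy. A learner for this reward must then collect enough data to check all $K$ statements.

By Lemma 2.1, if $K\gg nH\log A$, the learner's behavior barely depends on a typical statement. Its episodes could almost as well have been collected for a statement that it never received. This lets us check exponentially many statements on the same data.

### 3.1 The Algorithm

We are given pairs $(\pi_q,r_q)_{q\in[m]}$ and a learner with accuracy $\varepsilon/1000$. In the *optimization case* the learner attains $N_{\rm opt}$. In the *selection case* it attains $N_{\rm sel}$ for lists of length $K$. The integer $K$ is chosen later, and $\gamma=\varepsilon/(1000K)$.

The algorithm works in rounds. Let $Q\subseteq[m]$ be the set of indices still unresolved. A *mixture episode* plays $\pi_q$ for a uniform $q\in Q$.

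**Claims.** Let $\rho(w)$ be the fraction of $q\in Q$ with $w\sim\pi_q$. Call $w$ *popular* if $\rho(w)\ge\gamma$. An *exit* is a prefix $(x,a)$ that is not popular although $x$ is. Every trajectory is either popular or has exactly one exit. Define
$$X_q=\{x:\ x\sim\pi_q,\ (x,\pi_q(x))\text{ is an exit}\}.$$
No member of $X_q$ is a prefix of another, and $\sum_{x\in X_q}p(x)\le1$. Let $v_q(x)$ be the expectation of $r_q$ when $\pi_q$ is run from the history $x$.

A *claim* is a pair $c=(q,y)$ with $q\in Q$ and $y:X_q\to[0,1]$. It proposes $y$ as a substitute for $v_q$. Its signed and absolute errors are
$$e(c)=\sum_{x\in X_q}p(x)\big(v_q(x)-y(x)\big),\qquad \bar e(c)=\sum_{x\in X_q}p(x)\,|v_q(x)-y(x)|.$$
The claim is *false* if $|e(c)|>\varepsilon$.

A *sampler* has a finite set $\mathcal C$ of claims. On each call it draws a uniform $q\in Q$, plays some fresh episodes, and returns a claim $(q,y)\in\mathcal C$. We write $\lambda$ for the law of this claim. The sampler is *good* if $K$ independent outputs $c_1,\dots,c_K$ satisfy, with probability at least $0.95$,
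$$\sum_k\bar e(c_k)\le\frac\varepsilon8\quad\text{(optimization case)},\qquad \max_k|e(c_k)|\le\frac\varepsilon8\quad\text{(selection case)}.\tag{2}$$

**The Test.** The test has $K$ slots, which hold claims $c_k=(q_k,y_k)$. Slot $k$ *owns* an exit $(x,a)$ if it is the only slot with $(x,a)\sim\pi_{q_k}$. For $\sigma\in\{\pm1\}$, let
$$u^\sigma(\tau)=\begin{cases}0&\text{if $\tau$ is popular},\\ \sigma\big(r_{q_k}(\tau)-y_k(x)\big)&\text{if slot $k$ owns the exit $(x,a)$ of $\tau$ and }\tau\sim\pi_{q_k},\\ -1&\text{otherwise}.\end{cases}$$

For each sign, run the learner on the reward $(1+u^\sigma)/2$. In the selection case, give it the list $\pi_{q_1},\dots,\pi_{q_K}$. Then play the returned policy $O(\varepsilon^{-2})$ times, so that its mean of $u^\sigma$ is estimated within $\varepsilon/8$ with probability at least $0.99$.

The test *accepts* if both estimates are at most $\varepsilon/4$. Let $n$ be the number of episodes it uses.

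**The Blind Experiment.** For each slot, draw a pool of 100 claims from the sampler. Choose one claim uniformly from each pool, run the test, and record the transcript $T$ of the test.

With the pools fixed, let $\alpha(t)$ be the action weight of $t$ in this procedure, averaged over the choices from the pools. Let $\alpha^{\rm acc}_{j,c}(t)$ be the action weight of producing $t$ and accepting when slot $j$ holds $c$ instead. The *score* of a claim $c\in\mathcal C$ is
$$g(c)=\frac1K\sum_{j=1}^K\min\Big\{1,\frac{\alpha^{\rm acc}_{j,c}(T)}{\alpha(T)}\Big\}.$$
One experiment gives a score to every claim. Computing the scores requires no knowledge of the environment.

> **Algorithm 1: Exploration Phase**
>
> Set $Q=[m]$. While $Q\ne\emptyset$, up to a prescribed number of rounds:
> 1. Construct a sampler (Lemma 3.7).
> 2. Repeat the blind experiment $O(\log(|\mathcal C|/\delta'))$ times. *Certify* each claim whose average score is at least $1/2$.
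> 3. For each $q$ with a certified claim, use one such claim to estimate $V(\pi_q,r_q)$ (Lemma 3.4). All these estimates share one batch of fresh mixture episodes.
> 4. Remove these indices from $Q$.

Here $\delta'$ is $\delta$ divided by four times the prescribed number of rounds.

**Planning Phase.** For reward-free RL, the $m$ pairs are the elements of $\Pi\times\mathcal R$. Given $r$, return the policy with the largest estimated value.

### 3.2 Analysis

In the next two theorems, $C$ is a sufficiently large absolute constant, $\mathcal P$ is arbitrary, and $m\ge2$.

**Theorem 3.1.** Let $G=\big\lceil C\varepsilon^{-1}H^2\log A\,\big(N_{\rm opt}(\varepsilon/C)+\varepsilon^{-2}\big)\big\rceil$. Then
$$N_{\rm eval}(m,\varepsilon,\delta)=O\Big(G^{14}\big(1+N_{\rm opt}(G^{-2})\big)^2\log^2(m/\delta)\Big).$$

**Theorem 3.2.** If an integer $K$ satisfies $K\ge CH\log A\,\big(N_{\rm sel}(K,\varepsilon/C)+\varepsilon^{-2}\big)$, then for every $m$,
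$$N_{\rm eval}(m,\varepsilon,\delta)=O\big(K\varepsilon^{-3}\log^3(m/\delta)\big).$$
Moreover, without any hypothesis,
$$N_{\rm eval}(m,\varepsilon,\delta)=O\Big(\big(N_{\rm sel}(m,\varepsilon/C)+\varepsilon^{-2}\big)\,\varepsilon^{-3}H\log A\,\log^3(m/\delta)\Big).$$

Substituting a polynomial bound into Theorem 3.1 answers the question of the introduction.

**Corollary 3.3.** Suppose $N_{\rm opt}(\varepsilon)\le(D/\varepsilon)^c$ for all $\varepsilon$, where $D,c\ge1$. Then for all finite $\mathcal R$ and $\Pi$, reward-free RL is possible with $(DH\log A/\varepsilon)^{O(c^2)}\log^2(|\mathcal R||\Pi|/\delta)$ episodes.

The proofs use four lemmas, which are proved in Appendix A. The first turns a claim that is not false into a value estimate.

**Lemma 3.4.** Given at most $m$ claims, $O(\gamma^{-1}\varepsilon^{-2}\log(m/\delta'))$ mixture episodes suffice to estimate $V(\pi_q,r_q)-e(c)$ within $\varepsilon$ for every given claim $c=(q,y)$, with probability at least $1-\delta'$.

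The second says that the learner notices one false claim among $K$.

**Lemma 3.5.** If one slot holds a fixed false claim and the others hold independent outputs of any sampler, the test accepts with probability at most $0.03$. If all slots hold independent outputs of a good sampler, it accepts with probability at least $0.93$.

The third transfers this guarantee to claims that were never placed in a slot. Soundness holds for every claim, while completeness holds on average.

**Lemma 3.6.** Suppose $K\ge200\,nH\log A$. For every sampler, each false claim has $\mathbb E\,g(c)\le0.03$. If the sampler is good and $c\sim\lambda$ is independent of the experiment, then $\mathbb E\,g(c)\ge0.86$.

The last lemma supplies the samplers. The optimization case is harder because the learner can exploit errors at individual histories. So $y$ must approximate $v_q$ as a function, although there may be arbitrarily many histories. We tabulate $v_q$ on histories of large probability. On the others, a second use of Lemma 2.1 makes the learner predict $v_q$ for most $q$ at once.

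**Lemma 3.7.**

(a) In the selection case there is a good sampler with $|\mathcal C|=O(m/\varepsilon)$ that uses $O(\varepsilon^{-2}\log(2K))$ episodes per call.

(b) In the optimization case, suppose $K\ge H\log A$. Let $G\ge2560HK/\varepsilon$ be an integer, and let $n'=1+N_{\rm opt}(G^{-2})$. With $O(G^5n')$ episodes one can construct a sampler that is good with probability at least $1/2$. It has $\log|\mathcal C|\le\log m+O(G^6n')$ and uses $O(G^7n')$ episodes per call.

*Proof of Theorems 3.1 and 3.2.* We obtain accuracy $2\varepsilon$; rescaling $\varepsilon$ changes only the constants. Suppose $K\ge200\,nH\log A$.

By Hoeffding's inequality and Lemma 3.4, with probability at least $1-\delta/2$ the following holds in every round: each average score is within $0.1$ of its mean, and each estimate in step 3 succeeds. On this event no false claim is certified, so all reported values are within $2\varepsilon$.

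If the sampler is good, Lemma 3.6 and Markov's inequality show that the claims with mean score at least $0.6$ have $\lambda$-mass at least $1-0.14/0.4>1/2$. All of them are certified. The index of a sampled claim is uniform in $Q$, so the round removes at least half of $Q$.

*Selection case.* Here $n=2N_{\rm sel}(K,\varepsilon/1000)+O(\varepsilon^{-2})$, so the hypothesis gives $K\ge200\,nH\log A$. If $K>m$, evaluate each policy directly. Otherwise $O(\log m)$ rounds suffice, and each costs
$$O\big(K\varepsilon^{-2}\log K\,\log(m/(\varepsilon\delta))+K\varepsilon^{-3}\log(m/\delta)\big).$$
This proves the first bound. For the second, take $K=\lceil CH\log A\,(N_{\rm sel}(m,\varepsilon/C)+\varepsilon^{-2})\rceil$. Either $K>m$ and direct evaluation suffices, or the hypothesis holds because $N_{\rm sel}$ is monotone in the list length.

*Optimization case.* Here $n=2N_{\rm opt}(\varepsilon/1000)+O(\varepsilon^{-2})$, and we take $K=\lceil200\,nH\log A\rceil$. Given the past, each sampler is good with probability at least $1/2$. So $O(\log(m/\delta))$ rounds contain enough good samplers to empty $Q$, except with probability $\delta/2$.

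A blind experiment costs $O(G^8n')$ episodes and is repeated $O(G^6n'\log(m/\delta))$ times per round. This dominates the other costs. ∎

## 4 Reward-Free RL from a Learner for Markov Rewards

Now let $\mathcal P$ be a finite class of MDPs, and let $P^*$ be the true one. General environments are covered by treating histories as states. Define the pseudometric
$$\Delta(P,P')=\max_\pi\mathrm{TV}(P^\pi,P'^\pi).$$
The squared Hellinger distance is $\mathrm{hel}^2(\mu,\mu')=1-\sum_i\sqrt{\mu_i\mu'_i}$.

### 4.1 The Algorithm

As in Wang et al. [2020], the agent follows a reward that measures its uncertainty. Here the measure is disagreement between models. The known-reward learner appears only in the analysis.

> **Algorithm 2: Exploration Phase**
>
> In each episode, let $L(P)$ be the likelihood under $P$ of the transitions seen so far.
> 1. Give weight $(L(P)L(P'))^{1/4}$ to each ordered pair with $\Delta(P,P')>\varepsilon$. Stop if the total weight is zero. Otherwise let $\nu$ be the first marginal of the normalized weights.
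> 2. Set $\bar P(z)=\mathbb E_{P\sim\nu}P(z)$ and $b(z)=\mathbb E_{P\sim\nu}\mathrm{hel}^2(P(z),\bar P(z))$.
> 3. Play a policy that maximizes $\mathbb E^\pi_{\bar P}\sum_hb(z_h)$.
>
> Return a maximum-likelihood model $\hat P$.

**Planning Phase.** Given any reward, return an optimal policy in $\hat P$.

### 4.2 Analysis

**Theorem 4.1.** Let $n=N^{\rm tr}_{\rm opt}\big(\varepsilon/(160H)\big)+\lceil CH^2/\varepsilon^2\rceil$ for a large absolute constant $C$. After
$$O\big(n\,H^4\varepsilon^{-2}\log A\,\log(|\mathcal P|/\delta)\big)$$
episodes, Algorithm 2 satisfies $\Delta(\hat P,P^*)\le\varepsilon$ with probability at least $1-\delta$. On this event the planning phase is $2\varepsilon$-optimal for every reward, among all policies.

Let $J$ be the maximum in step 3. If $J$ were tiny, models drawn from $\nu$ would differ from $\bar P$ in nearly disjoint places. One transition reward could then hide a separate opportunity for each model, and the known-reward learner could not find the right one. This gives the key lemma.

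**Lemma 4.2.** In every episode, $J=\Omega\big(\varepsilon^2/(nH^2\log A)\big)$.

Disagreement under $\bar P$ also yields information under $P^*$.

**Lemma 4.3.** The policy $\pi$ in step 3 satisfies $\mathbb E_{P\sim\nu}\mathrm{hel}^2(P^\pi,P^{*\pi})\ge J/(544H^2)$.

Both lemmas are proved in Appendix B.

*Proof of Theorem 4.1.* Consider the potential
$$\Phi=\sum_{\Delta(P,P')>\varepsilon}\Big(\frac{L(P)L(P')}{L(P^*)^2}\Big)^{1/4},$$
which is initially at most $|\mathcal P|^2$. Let $\ell_P$ be the likelihood ratio of the next trajectory under $P$ against $P^*$. We have $(\ell_P\ell_{P'})^{1/4}\le(\sqrt{\ell_P}+\sqrt{\ell_{P'}})/2$ and $\mathbb E\sqrt{\ell_P}=1-\mathrm{hel}^2(P^\pi,P^{*\pi})$.

By the two lemmas, each episode shrinks $\Phi$ in conditional expectation by a factor $1-\Omega(\varepsilon^2/(nH^4\log A))$. Hence $\mathbb E\,\Phi\le\delta$ at the end. If $\Delta(\hat P,P^*)>\varepsilon$, the pair $(\hat P,P^*)$ contributes at least $1$ to $\Phi$. Markov's inequality finishes the proof. ∎

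## 5 Lower Bounds for Reward-Free RL

We first show that the families of rewards in Theorems 3.1 and 4.1 cannot be replaced by the smaller ones. Throughout this section $\delta=0.1$, and $\Pi$ contains an optimal policy for every environment and every $r\in\mathcal R$.

**Theorem 5.1.** For every $H\ge4$ there are two instances $(\mathcal P,\mathcal R,\Pi)$, each consisting of two-action MDPs with $|\mathcal R||\Pi|=2^{O(H)}$, on which reward-free RL at accuracy $1/(5H)$ requires $\Omega(2^H)$ episodes. They have the following properties for all $\beta\in(0,1/2]$.

(a) In the first, $\mathcal R$ consists of state-action rewards, $|\mathcal P|\le2^H$, and $N^{\rm sa}_{\rm opt}(\beta)=O(\beta^{-4}\log(1/\beta))$.

(b) In the second, $\mathcal R$ consists of transition rewards, and $N^{\rm tr}_{\rm opt}(\beta)=O(H+\beta^{-2}\log(1/\beta))$.

**State Space and Action Space.** In both instances the first $H-1$ actions follow a known binary tree. We call these $2^{H-1}$ action sequences *arms*. Pulling an arm produces a random state $s_H$.

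**The First Instance.** Let $N=2^{H-1}$. In the environment $P_i$, for $i\in[N]$, each arm produces a uniform $y\in\{\pm1\}^N$, except that arm $i$ always has $y_i=1$. The final state is a dummy. For $i\ne j$, the class $\mathcal R$ contains the reward $(2+y_i+y_j)/(4H)$.

A known function of $y$ correlates with few coordinates, so the learner has few arms to inspect.

**The Second Instance.** There are $N=2^{H-1}-1$ ordinary arms and one *helper* arm. Let $M=2^N$ and $B=N^2$. An environment has a key $\kappa_q\in[M]$ and a sign $\sigma_q\in\{\pm1\}$ for each $q\in[N]$. A state $x\in[B]^{[N]\times[M]}$ *belongs to* $q$ if $x_{q,\kappa_q}=1$.

- Arm $q$ produces a uniform $x$ conditioned on belonging to $q$.
- From $x$, either action produces $y\in\{\pm1\}^N$ with independent coordinates. We have $y_q=\sigma_q$ if $x$ belongs to $q$, and otherwise $y_q$ is uniform.
- The helper produces a table of independent fair bits indexed by $[N]\times[M]\times\{\pm1\}$, except that all entries $(q,\kappa_q,\sigma_q)$ equal $1$. A dummy state follows.

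For each $q$, the class $\mathcal R$ contains the reward $(1+y_q)/(2H)$, taken to be zero on the helper. The helper can check a short list of candidate keys, but it is too slow to find a key unaided.

Our last theorem shows that the overheads $\log A$, $\log|\mathcal P|$ and $\varepsilon^{-2}$ can all be needed at once.

**Theorem 5.2.** Fix $c\in(0,1)$. Let $\varepsilon\le c/16$, and let $n\ge\varepsilon^{-2}$, $k\ge1$ and $L\ge20$ be integers with $B:=nkL\le2^L$. There is an instance consisting of MDPs with $H=2$, $A=B^k$ and $\log(|\mathcal P||\mathcal R||\Pi|)=O(L)$ such that:

- $N_{\rm opt}(c\varepsilon)$ and $\sup_mN_{\rm sel}(m,c\varepsilon)$ are $O(n/c^3)$;
- reward-free RL at accuracy $\varepsilon$ requires $\Omega(nkL/\varepsilon^2)$ episodes.

Thus, at $H=2$, Theorem 4.1 is tight up to the factor $\log B$. Both lower bounds are proved in Appendix C.

## 6 Conclusion

In any class of environments, the ability to optimize every known trajectory reward implies the ability to explore for exponentially many rewards and policies at once. For a small model class, transition rewards suffice for the premise and the whole model can be learned.

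Three questions remain. Can Theorem 3.1 be made linear in $N_{\rm opt}$, as Theorem 3.2 is in $N_{\rm sel}$? Can a realizable value function class replace the model class in Theorem 4.1? Can either reduction be made computationally efficient?

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.4

In a mixture episode, a prefix $w$ has probability $p(w)\rho(w)$. For a claim $c=(q,y)$, define
$$Z=\mathbf 1\{\tau\text{ popular},\ \tau\sim\pi_q\}\frac{r_q(\tau)}{\rho(\tau)}+\sum_{x\in X_q}\mathbf 1\{x\text{ is a prefix of }\tau\}\frac{y(x)}{\rho(x)} .$$
At most one term is nonzero, so $0\le Z\le1/\gamma$. Moreover,
$$\mathbb EZ=\sum_{\tau\text{ popular},\ \tau\sim\pi_q}p(\tau)r_q(\tau)+\sum_{x\in X_q}p(x)y(x)=V(\pi_q,r_q)-e(c).$$
The middle expression is at most $1$, so $\mathbb EZ^2\le1/\gamma$. Bernstein's inequality and a union bound give the result. ∎

### A.2 Proof of Lemma 3.5

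**First Part.** Let slot $j$ hold $c=(q,y)$, and choose $\sigma$ with $\sigma e(c)>\varepsilon$. Let $o$ be the sum of $p(x)$ over those $x\in X_q$ whose exit $(x,\pi_q(x))$ is not owned by $j$.

Each other slot agrees with a given exit with probability less than $\gamma$. So $\mathbb Eo\le K\gamma=\varepsilon/1000$, and $o\le\varepsilon/8$ except with probability $0.008$. In that case
$$\mathbb E^{\pi_q}u^\sigma\ge\sigma e(c)-2o>3\varepsilon/4 .$$

Measured in $u^\sigma$, the learner's expected suboptimality is at most $\varepsilon/500$. So it returns a policy with mean above $\varepsilon/2$, except with probability $0.008$. The test then rejects, except with probability $0.01$. These failure probabilities sum to less than $0.03$.

**Second Part.** Suppose a policy passes through an exit $(x,a)$ owned by slot $k$. On the continuations of this exit, $1+u^\sigma$ is nonnegative, and it vanishes unless $\tau\sim\pi_{q_k}$. So the conditional mean of $u^\sigma$ is largest when $\pi_{q_k}$ is followed, and it is then $\sigma(v_{q_k}(x)-y_k(x))$. At an exit with no owner the conditional mean is $-1$.

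Any policy reaches $x$ with probability at most $p(x)$. Therefore
$$\mathbb E^\pi u^\sigma\le\sum_k\bar e(c_k)\ \text{ for every }\pi,\qquad \mathbb E^{\pi_{q_k}}u^\sigma\le\sigma e(c_k)\ \text{ for every }k.$$
Under (2), every policy that the learner may return has mean at most $\varepsilon/8$. The test then accepts with probability at least $0.98$. Since (2) fails with probability at most $0.05$, the result follows. ∎

### A.3 Proof of Lemma 3.6

Fix the pools. Let $\mu$ be the law of $T$, and let $\mu_{j,c}$ be its law when slot $j$ holds $c$. Let $a_{j,c}$ be the acceptance probability in the latter case. By (1), the $j$-th term of $g(c)$ has conditional mean
$$\sum_t\min\big\{p(t)\alpha(t),\ p(t)\alpha^{\rm acc}_{j,c}(t)\big\}.$$
The second argument sums to $a_{j,c}$ and is at most $\mu_{j,c}(t)$. So this conditional mean lies in the interval
$$\big[\,a_{j,c}-\mathrm{TV}(\mu_{j,c},\mu),\ \ a_{j,c}\,\big].\tag{3}$$

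After averaging over the pools, the other slots hold independent draws from $\lambda$. The upper end of (3) and Lemma 3.5 give the first assertion.

For the second assertion, let $c\sim\lambda$ be independent of the pools. Lemma 3.5 gives $\mathbb Ea_{j,c}\ge0.93$, so it remains to bound the total variation term.

Let $c^1,\dots,c^{100}$ be the pool of slot $j$, and let $U_j\in[100]$ be the position chosen from it. Then $\mu$ is the average of the laws $\mu_{j,c^i}$. Let $\mu^-$ be their average over $i\ge2$, so that $\mathrm{TV}(\mu,\mu^-)\le0.01$. The pairs $(\mu_{j,c},\mu^-)$ and $(\mu_{j,c^1},\mu^-)$ have the same distribution. Hence
$$\mathbb E\,\mathrm{TV}(\mu_{j,c},\mu)\le\mathbb E\,\mathrm{TV}(\mu_{j,c^1},\mu)+0.02=\mathbb E\,\mathrm{dep}(U_j;T)+0.02 .$$
Here $\mathrm{dep}$ is computed given the pools, and the equality uses symmetry within the pool.

By Lemma 2.1 and Cauchy–Schwarz, the average of $\mathrm{dep}(U_j;T)$ over $j$ is at most $\sqrt{nH\log A/(2K)}\le0.05$. So (3) gives $\mathbb E\,g(c)\ge0.93-0.07=0.86$. ∎

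### A.4 Proof of Lemma 3.7

**Part (a).** Use constant functions $y$, with values in the grid of mesh $1/\lceil16/\varepsilon\rceil$. Then $e(q,y)=W-yw$, where $w$ is the probability that $\pi_q$ produces an unpopular trajectory and $W=\mathbb E^{\pi_q}[r_q\mathbf 1\{\tau\text{ unpopular}\}]$.

Play $\pi_q$ for $O(\varepsilon^{-2}\log(2K))$ episodes. The empirical values $\hat W\le\hat w$ are both accurate to $\varepsilon/32$ with probability at least $1-1/(20K)$. Choose a grid point $y$ with $|\hat W-y\hat w|\le\varepsilon/16$. Then $|e(q,y)|\le\varepsilon/8$, and a union bound over $K$ calls gives (2).

**Part (b).** Let $\theta=1/(G^2n'H\log A)$, and call a history *light* if $p(x)\le\theta$. We first construct predictions $\hat y_q(x)\in[0,1]$ such that
$$\mathbb E\Big[\frac1{|Q|}\sum_{q\in Q}\ \sum_{x\in X_q\text{ light}}p(x)\,|\hat y_q(x)-v_q(x)|\Big]\le\frac{6H}G.\tag{4}$$

*Step 1: making the learner compare values with thresholds.* Fix a level $h$ and a base policy $\xi\in\{\pi_q:q\in Q\}$. Let $X$ be the set of level-$h$ histories with $x\sim\xi$, so that $\sum_{x\in X}p(x)=1$. Let $Q_x=\{q\in Q:x\sim\pi_q\}$.

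Independently for each $x\in X$, draw $\omega_x=(q_x,\zeta_x)$ uniformly from $Q_x\times\{1/G,2/G,\dots,1\}$. For a trajectory whose level-$h$ history is $x$, define
$$r(\tau)=\begin{cases}0&x\notin X,\\ \zeta_x&x\in X,\ a_h\ne\pi_{q_x}(x),\\ r_{q_x}(\tau)\mathbf 1\{\tau\sim\pi_{q_x}\}&x\in X,\ a_h=\pi_{q_x}(x).\end{cases}$$
Run a learner of accuracy $G^{-2}$ on $r$ for $n'$ episodes. Let $T$ be its transcript and $\hat\pi$ its output. Put
$$v_x=v_{q_x}(x),\qquad B_x=\mathbf 1\{\hat\pi(x)=\pi_{q_x}(x)\},\qquad B^*_x=\mathbf 1\{\zeta_x\le v_x\}.$$

Since $A\ge2$, some policy has value $\sum_xp(x)\max\{v_x,\zeta_x\}$. The value of $\hat\pi$ is at most $\sum_xp(x)(B_xv_x+(1-B_x)\zeta_x)$. Hence
$$\mathbb E\sum_{x\in X}p(x)\,|v_x-\zeta_x|\,\mathbf 1\{B_x\ne B_x^*\}\le G^{-2}.$$
The event $|v_x-\zeta_x|<1/G$ has probability at most $2/G$. It follows that
$$\sum_{x\in X}p(x)\Pr[B_x\ne B_x^*]\le3/G.\tag{5}$$

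*Step 2: answering comparisons that were not asked.* Let $f_x(t,\omega)=\Pr[B_x=1\mid T=t,\ \omega_x=\omega]$. By (1) this is a ratio of action weights, so the agent can compute it. Set it to zero if the denominator vanishes.

In the fixed environment, $B_x^*$ is a function of $\omega_x$. Therefore
$$\mathbb E\,|f_x(T,\omega_x)-B_x^*(\omega_x)|=\Pr[B_x\ne B_x^*].$$
Replacing $\omega_x$ on the left by an independent copy changes the expectation by at most $\mathrm{dep}(\omega_x;T)$. By Cauchy–Schwarz and Lemma 2.1,
$$\sum_{x\in X\text{ light}}p(x)\,\mathrm{dep}(\omega_x;T)\le\Big(\theta\sum_{x\in X}\mathrm{dep}(\omega_x;T)^2\Big)^{1/2}\le\frac1G.\tag{6}$$

For $q\in Q_x$, let $\hat y_q(x)$ be the average of $f_x(T,(q,\zeta))$ over the $G$ thresholds. The corresponding average of $B_x^*$ is within $1/G$ of $v_q(x)$. Let $\mathrm{err}(x)$ be the average of $|\hat y_q(x)-v_q(x)|$ over $q\in Q_x$. Then (5) and (6) give
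$$\mathbb E\sum_{x\in X\text{ light}}p(x)\,\mathrm{err}(x)\le5/G.\tag{7}$$

*Step 3: covering all popular histories.* Repeat Steps 1 and 2 independently $\lceil G/\gamma\rceil$ times, each time with $\xi=\pi_q$ for a uniform $q\in Q$. At a level-$h$ history $x$, use the predictions of the first run with $x\sim\xi$. Predict zero if there is no such run. For popular $x$, this has probability at most $e^{-G}\le1/G$.

When the first such run exists, it is distributed as a single run conditioned on $x\sim\xi$, an event of probability $\rho(x)$. So the combined prediction at a popular $x$ satisfies
$$\rho(x)\,\mathbb E\,\mathrm{err}(x)\le\mathbb E_{\text{single run}}\big[\mathbf 1\{x\sim\xi\}\,\mathrm{err}(x)\big]+\rho(x)/G .$$
The contribution of $x$ to the left side of (4) is at most $p(x)\rho(x)\,\mathbb E\,\mathrm{err}(x)$. Also, $\sum_xp(x)\rho(x)=1$ at each level. By (7), each level contributes at most $6/G$, which proves (4).

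*Step 4: the sampler.* Play $\lceil G/(\gamma\theta)\rceil$ mixture episodes, and let $\mathcal X$ be the set of histories seen. A popular history that is not light is missed with probability at most $e^{-G}\le 1/G$. Together with (4), this shows that
$$\mathcal E=\frac1{|Q|}\sum_{q\in Q}\ \sum_{x\in X_q\setminus\mathcal X}p(x)\,|\hat y_q(x)-v_q(x)|$$
has mean at most $7H/G$. So $\mathcal E\le14H/G$ with probability at least $1/2$.

Let $\mathcal C$ consist of the claims $(q,y)$ with $y=\hat y_q$ outside $\mathcal X$ and $y(x)\in\{0,1/G,\dots,1\}$ on $\mathcal X$. The sampler draws $q$ and plays $\pi_q$ for $n_0=G^2|\mathcal X|$ episodes. For $x\in X_q\cap\mathcal X$, it sets $y(x)$ to the rounded empirical mean of $r_q$ over the visits to $x$, or to zero if there are none.

The number $N_x$ of visits is binomial with parameters $n_0$ and $p(x)$. Before rounding, the expected error at $x$ is at most $\mathbb E(N_x+1)^{-1/2}\le(n_0p(x))^{-1/2}$. Therefore
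$$\mathbb E_{c\sim\lambda}\,\bar e(c)\le\mathcal E+\frac1G+\sum_{x\in X_q\cap\mathcal X}\sqrt{\frac{p(x)}{n_0}}\le\mathcal E+\frac2G,$$
where the sum is averaged over $q$ and bounded by Cauchy–Schwarz.

If $\mathcal E\le14H/G$, the right side is at most $16H/G\le\varepsilon/(160K)$. Markov's inequality then gives (2) with probability at least $0.95$, so the sampler is good.

Finally, $1/\gamma\le G$ and $H^2\log A\le G$. Hence $|\mathcal X|\le H\lceil G/(\gamma\theta)\rceil=O(G^5n')$. The stated costs follow, using $|\mathcal C|\le m(G+1)^{|\mathcal X|}$. ∎

## B Missing Proofs in Section 4

We use that $\mathrm{hel}$ is a metric, that $\mathrm{hel}^2$ is convex and does not increase under marginalization, and that $\mathrm{TV}^2\le2\,\mathrm{hel}^2$. We also need a known subadditivity property (see Jayram [2009]), for which we include a proof.

**Lemma B.1.** Let $\mu,\mu'$ be laws of a finite sequence. Let $d_i$ be the squared Hellinger distance between their conditional laws at step $i$, given the past. Then $\mathrm{hel}^2(\mu,\mu')\le8\Gamma$, where $\Gamma=\mathbb E_\mu\sum_id_i$.

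*Proof.* Work under $\mu$. Let $Y_i$ be the square root of the likelihood ratio of the first $i$ steps, and let $Y$ be its final value. Then $\mathbb E[Y_i\mid\text{past}]=Y_{i-1}(1-d_i)$, the process $Y_i^2$ is a supermartingale, and $\mathrm{hel}^2(\mu,\mu')=1-\mathbb EY$.

Stop the process when it first exceeds $3$, and let $Y'$ be the stopped value. Then $\mathbb EY'\ge1-3\Gamma$ and $\mathbb EY'^2\le1$, so $\mathbb E(Y'-1)^2\le6\Gamma$. Since $y\le\frac34(y-1)^2$ for $y>3$, we have $Y\ge Y'-\frac34(Y'-1)^2$. Thus $1-\mathbb EY\le7.5\,\Gamma$. ∎

### B.1 Proof of Lemma 4.2

In each pair with $\Delta(P,P')>\varepsilon$, at least one member is more than $\varepsilon/2$ from $\bar P$. The weights are symmetric, so $\nu\{P:\Delta(P,\bar P)>\varepsilon/2\}\ge1/2$.

Let $K=\lceil2048\,nH\log A\rceil$. We may assume $J\le\varepsilon^2/(256HK)$, since otherwise we are done. We show that $J\ge2^{-16}/n$, which also suffices.

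**The Reward Function.** Draw $P_1,\dots,P_K$ from $\nu$ and uniform signs $\sigma_1,\dots,\sigma_K$, all independently. Put $D_k(z)=\mathrm{TV}(P_k(z),\bar P(z))$. Say that $k$ *owns* $z$ if $D_k(z)>D_j(z)$ for all $j\ne k$. In that case let $S$ be the set of next states that are more likely under $P_k(z)$ than under $\bar P(z)$, and set
$$u(z,s')=\sigma_k\big(\mathbf 1\{s'\in S\}-\bar P(S\mid z)\big).$$
Set $u(z,\cdot)=0$ if $z$ has no owner. Let $U=\sum_hu(z_h,s_{h+1})$. Then $1/2+U/(2H)$ is a transition reward, and $U$ has mean zero in $\bar P$ under every policy.

**Many Models Can Profit.** Call $k$ *profitable* if some policy has $\mathbb EU\ge\varepsilon/4$ in $P_k$. We show that each $k$ is profitable with probability at least $1/16$.

Condition on a $P_k$ with $\Delta(P_k,\bar P)>\varepsilon/2$, and let $\pi$ attain this distance. Let $o_k(z)$ and $\bar o(z)$ be the probabilities that $\pi$ visits $z$ in $P_k$ and in $\bar P$. Run $\pi$ in both models, coupling the next states maximally while the trajectories agree. Let $w(z)$ be the probability that they first separate just after $z$. Then
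$$\sum_zw(z)>\varepsilon/2,\qquad w(z)\le D_k(z)\min\{o_k(z),\bar o(z)\}.$$

Put $\eta=\varepsilon/(8H)$. The triples with $D_k(z)<\eta$ carry $w$-mass at most $\varepsilon/8$. For any other $z$, Markov's inequality applied to $D_j(z)^2$ shows that $k$ fails to own $z$ with probability at most $2Kb(z)/D_k(z)^2$. The expected $w$-mass lost in this way is at most
$$\frac{2K}\eta\sum_z\bar o(z)b(z)\le\frac{2KJ}\eta\le\frac\varepsilon{16}.$$
So with probability at least $1/2$,
$$\sum_{z\text{ owned by }k}o_k(z)D_k(z)\ge\varepsilon/4 .$$

Given the models, the mean of $U$ under $P_k^\pi$ is a linear form in the signs, and this sum is the coefficient of $\sigma_k$. With probability at least $1/4$, we have $\sigma_k=1$ and the other terms have a nonnegative sum. Multiplying the three probabilities gives $1/16$.

**The Learner Must Gather Information.** Run the known-reward learner on $1/2+U/(2H)$. Then play its output $\lceil CH^2/\varepsilon^2\rceil$ times, and check whether the empirical mean of $U$ exceeds $\varepsilon/16$. This takes $n$ episodes.

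In $\bar P$ the check succeeds with probability at most $0.1$. In a profitable $P_k$ it succeeds with probability at least $0.8$, because the learner's expected suboptimality in $U$ is at most $\varepsilon/80$. So the two transcript laws are at distance at least $1/2$.

Define $\varphi_P(t)=(1-p_P(t)/p_{\bar P}(t))_+$. This function does not depend on the reward. Let $T$ be the transcript when the procedure is run in $\bar P$. By (1), for a fixed reward, the distance between the transcript laws in $P$ and $\bar P$ equals $\mathbb E\,\varphi_P(T)$. Therefore $\mathbb E\,\varphi_{P_k}(T)\ge1/32$ for every $k$.

By Lemma 2.1, some $k$ has $\mathrm{dep}(P_k;T)\le1/64$. So $\mathbb E\,\varphi_P(T)\ge1/64$ for an independent $P\sim\nu$.

On the other hand, the expected sum of $b$ over $n$ episodes in $\bar P$ is at most $nJ$. Lemma B.1 and Jensen's inequality give $\mathbb E\,\varphi_P(T)\le\sqrt{16nJ}$. Hence $J\ge2^{-16}/n$. ∎

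### B.2 Proof of Lemma 4.3

Let $f(z)=\mathbb E_{P\sim\nu}\mathrm{hel}^2(P(z),P^*(z))$ and $F=\sum_hf(z_h)\in[0,H]$. Convexity gives $\mathrm{hel}^2(\bar P(z),P^*(z))\le f(z)$. The triangle inequality then gives $b(z)\le4f(z)$, so $J\le4\,\mathbb E^\pi_{\bar P}F$.

Using $a\le2a'+2(\sqrt a-\sqrt{a'})^2$ pointwise and then Lemma B.1,
$$\mathbb E^\pi_{\bar P}F\le2\,\mathbb E^\pi_{P^*}F+4H\,\mathrm{hel}^2(\bar P^\pi,P^{*\pi})\le34H\,\mathbb E^\pi_{P^*}F .$$

Fix $P$ and $h$. Let $o$ and $o^*$ be the laws of $z_h$ under $P^\pi$ and $P^{*\pi}$. Comparing laws of $(z_h,s_{h+1})$, we get
$$\mathrm{hel}(o^*\!\otimes P^*,\,o^*\!\otimes P)\le\mathrm{hel}(o^*\!\otimes P^*,\,o\otimes P)+\mathrm{hel}(o,o^*)\le2\,\mathrm{hel}(P^\pi,P^{*\pi}).$$
The square of the left side is $\mathbb E^\pi_{P^*}\mathrm{hel}^2(P(z_h),P^*(z_h))$. Summing over $h$ and averaging over $P$ gives
$$\mathbb E^\pi_{P^*}F\le4H\,\mathbb E_{P\sim\nu}\mathrm{hel}^2(P^\pi,P^{*\pi}).$$
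The three bounds combine to prove the lemma. ∎

## C Missing Proofs in Section 5

In the first two proofs we give learners with suboptimality $O(\beta)$, which suffices after rescaling.

### C.1 Proof of Theorem 5.1(a)

**Learning with a Known Reward.** Let $g(y)=\max_ar_H(y,a)/H$. With expectations over a uniform $y$, the optimal value of arm $i$ is a known number, plus $\mathbb E[g(y)y_i]$ if the environment is $P_i$.

By Bessel's inequality, at most $\beta^{-2}$ indices have $|\mathbb E[g(y)y_i]|>\beta$. Estimate the values of these arms within $\beta$, with total failure probability $\beta$. This takes $O(\beta^{-4}\log(1/\beta))$ episodes. All other values are already known within $\beta$, so we can choose an $O(\beta)$-optimal arm.

**Proof of Hardness.** Let $\Pi$ contain one policy per arm. Suppose the agent uses at most $N/20$ episodes. Run it in the environment where all arms produce uniform $y$. There are two arms $i,j$ such that, with probability at least $0.9$, neither is pulled.

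Transcripts that avoid both arms have the same probabilities in this environment, in $P_i$ and in $P_j$. For the reward $(2+y_i+y_j)/(4H)$, the agent must return arm $i$ in $P_i$ and arm $j$ in $P_j$, since the gap is $1/(4H)$. Its two success probabilities therefore sum to at most $1.1$, so one of them is below $0.9$. ∎

### C.2 Proof of Theorem 5.1(b)

**Learning with a Known Reward.** Call the triples $(q,\kappa_q,\sigma_q)$ *true*. A true triple always reads $1$ in the helper's table, while every other entry is a fair bit. So $O(\log(s/\beta))$ pulls of the helper find the true triples in any given list of $s$ triples, with probability at least $1-\beta$.

If $\beta\le1/N$, we check all triples in $O(1/\beta)$ episodes and learn the environment. Assume now that $\beta>1/N$.

On arm $q$, a transition reward has the form $f_q(x)+g(x,a,y)$. With $y$ uniform, define
$$F_q(x,\sigma)=f_q(x)+\max_a\mathbb E[g(x,a,y)\mid y_q=\sigma]\in[0,1].$$
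The state produced by arm $q$ belongs to another index with probability at most $N/B<\beta$. So the optimal value of arm $q$ is within $\beta$ of $\mathbb E[F_q(x,\sigma_q)\mid x_{q,\kappa_q}=1]$, where $x$ is uniform. Knowing $\sigma_q$ is enough to attain this quantity within $\beta$.

Call $(q,\kappa,\sigma)$ *exceptional* if conditioning on $x_{q,\kappa}=1$ changes the mean of $F_q(x,\sigma)$ by more than $\beta$. The functions $B\mathbf 1\{x_{q,\kappa}=1\}-1$ are orthogonal and have squared norm $B-1$. By Bessel's inequality there are at most $2NB/\beta^2$ exceptional triples. Find the true ones among them with $O(H+\log(1/\beta))$ pulls of the helper. This determines the values of the corresponding arms within $\beta$.

Every remaining ordinary arm has optimal value within $2\beta$ of $\mathbb EF_q(x,\sigma_q)$. Another use of Bessel's inequality gives
$$\sum_q\big(\mathbb EF_q(x,1)-\mathbb EF_q(x,-1)\big)^2\le4\,\mathbb E_x\sum_a\sum_q\big(\mathbb E_y[g(x,a,y)y_q]\big)^2\le8 .$$
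So the sign changes this mean by more than $\beta$ for at most $8/\beta^2$ arms. Pull each of them once and read $\sigma_q=y_q$.

Estimate the helper's own optimal value with $O(\beta^{-2}\log(1/\beta))$ pulls. All optimal values are now known within $O(\beta)$. Choose the best arm and, if it is ordinary, pull it once to read its sign.

**Proof of Hardness.** Let $\Pi$ contain one policy per arm. For the reward $(1+y_q)/(2H)$, arm $q$ has value $(1+\sigma_q)/(2H)$. The other ordinary arms have value $(1+\sigma_q/B)/(2H)$. So a $1/(5H)$-optimal policy chooses arm $q$ exactly when $\sigma_q=1$.

Draw all keys and signs uniformly, and suppose the agent uses $s\le N/100$ episodes. In expectation, the state $x$ of an episode belongs to at most two indices. Hence there is a $q$ such that, with probability at least $0.98$, no visited state belongs to $q$.

Modify the environment by removing the conditioning from arm $q$ and making $y_q$ always uniform. The original and modified runs can be coupled to agree with probability at least $0.98$. In the modified run, $(\kappa_q,\sigma_q)$ affects only block $q$ of the helper's table.

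Reveal $s$ independent copies of this block to the agent. For either value of $\sigma_q$, their likelihood ratio against fair bits is
$$\frac1M\sum_{\kappa\in[M]}2^s\,\mathbf 1\{\text{entry }(q,\kappa,\sigma_q)\text{ is }1\text{ in every copy}\}.$$
Its variance is at most $2^s/M\le0.01$. So both laws are within $0.05$ of uniform in total variation. The agent identifies $\sigma_q$ with probability at most $0.55+0.02<0.9$. ∎

### C.3 Proof of Theorem 5.2

**The Hard MDPs.** A key $\kappa$ is an element of $[B]\times[2^L]$, and its first component is its *tag*. At the first step the agent has two options.

- One action leads to a fixed state. There, $nk$ of the actions are arms, indexed by $(i,j)\in[n]\times[k]$. An arm produces a vector $y$ of independent signs indexed by the keys. The remaining actions lead to a dummy state.
- Every other first action is a *probe* and leads to a uniform state $i\in[n]$. There the action is read as a vector of tags $v\in[B]^k$.

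In $P_0$ all signs are unbiased, and every probe ends in the dummy state. The environment $P_{i,j,\kappa}$ differs in two ways. Arm $(i,j)$ has $\mathbb Ey_\kappa=16\varepsilon$. A probe that reaches state $i$ and has $v_j=\mathrm{tag}(\kappa)$ ends in a state that names the environment.

The reward $r_{i,j,\kappa}$ equals $(1+y_\kappa)/2$ if arm $(i,j)$ is pulled, and $1/2+4\varepsilon$ otherwise. These rewards form $\mathcal R$. The class $\Pi$ contains the arms and one probe. Since $nk\le B\le2^L$, all three classes have size $2^{O(L)}$.

**Learning with a Known Reward.** Let $g_{ij}(y)$ be the reward on arm $(i,j)$. Call $\kappa$ *relevant* to this arm if $|\mathbb E[g_{ij}(y)y_\kappa]|>c/64$ for uniform $y$. By Bessel's inequality, each arm has at most $R=\lceil(64/c)^2\rceil$ relevant keys.

Probe $\lceil100nR/c\rceil$ times. On the $\ell$-th visit to state $i$, submit for each $j$ the tag of the $\ell$-th relevant key of arm $(i,j)$, if there is one. If the environment is named, optimize or select in it. Otherwise do so in $P_0$.

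If the true key is irrelevant, every policy's value differs from its value in $P_0$ by at most $\max\{c\varepsilon/4,1/n\}=c\varepsilon/4$. The loss is then at most $c\varepsilon/2$.

If the true key is relevant, Markov's inequality shows that the environment is named except with probability $c/100$. On failure the loss is at most $32\varepsilon$. In all cases the expected loss is at most $c\varepsilon$.

**Proof of Hardness.** An $\varepsilon$-optimal policy for $r_{i,j,\kappa}$ pulls arm $(i,j)$ in $P_{i,j,\kappa}$ and avoids it in $P_0$. Consider the event that, for some $(i,j,\kappa)$, the policy returned for $r_{i,j,\kappa}$ pulls $(i,j)$. For a successful agent, this event has probability at most $0.1$ in $P_0$ and at least $0.9$ in every other environment. So the transcript law in $P_0$ is at distance at least $0.8$ from any mixture of the others.

Suppose the agent uses $s\le nkL/(20000\varepsilon^2)$ episodes. Choose the arm $(i,j)$ with the fewest expected pulls in $P_0$, and draw $\kappa$ uniformly. Put $t=\lfloor L/(1000\varepsilon^2)\rfloor$. We couple the runs in $P_0$ and $P_{i,j,\kappa}$ and bound the three ways in which they can separate.

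1. The run in $P_0$ pulls $(i,j)$ more than $t$ times. By Markov's inequality, this has probability at most $0.05$.
2. The run in $P_0$ submits $v_j=\mathrm{tag}(\kappa)$ in state $i$. This has probability at most $s/(nB)\le0.001$.
3. The first $t$ outputs of the arm differ. Given the tag, their $\chi^2$-divergence from unbiased signs is at most $2^{-L}(1+256\varepsilon^2)^t\le2^{-L}e^{0.256L}\le0.01$. So they can be coupled to differ with probability at most $0.05$.

The two transcript laws are therefore at distance less than $0.2$, a contradiction. ∎
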